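\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dom}{\mathrm{Dom}\,\mathcal{G}}
\newcommand{\Per}{\mathbf{C}^1_\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Wang's Algorithm for Periodic Stochastic Game-Theoretic Riccati Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Y.~Wang's theorem that a two-layer iteration converges to the stabilizing solution of a periodic stochastic game-theoretic Riccati differential equation. The hypotheses are Wang's, with misprints corrected: the minimizer's control weight is positive definite; for some stabilizing strategy of the minimizer, the maximizer's Riccati equation has a periodic stabilizing solution with negative definite control weight; and the reduced state weight is positive semidefinite and stochastically detectable. The main step shows, by comparing two trajectories with the same input of the maximizer, that every periodic solution between zero and this auxiliary solution is stabilizing. The existence of the stabilizing solution is thus obtained in the course of the proof, and no result on Riccati equations is quoted.

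\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Policy Iteration; Dissipation Inequalities
\end{abstract}

\section{Introduction}

This paper concerns the Stochastic Game-Theoretic Riccati Differential Equation (SGTRDE)
\begin{equation}\label{eq:ric}
\dot X+A_0^\top X+XA_0+\sum_{k=1}^r A_k^\top XA_k+M-S(X)^\top R(X)^{-1}S(X)=0,\qquad t\ge0,
\end{equation}
for a symmetric $n\times n$ matrix function $X$, where
\[
S(X)=B_0^\top X+\sum_{k=1}^r B_k^\top XA_k+L^\top,\qquad R(X)=R+\sum_{k=1}^r B_k^\top XB_k .
\]
The coefficients $A_k,M$ ($n\times n$), $B_k,L$ ($n\times m$) and $R$ ($m\times m$) are continuous $\theta$-periodic functions of $t$. The weights $M$ and $R$ are symmetric, and $R$ is invertible. The equation describes a zero-sum linear-quadratic stochastic differential game in which both controls may enter the noise; see \cite{DAM,SY}. One looks for a solution whose feedback is mean-square stabilizing and for which $R(X)$ has $m_1$ negative and $m_2=m-m_1$ positive eigenvalues.

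When the quadratic term has a definite sign, the stabilizing solution can be computed by the iteration of Kleinman \cite{Kleinman} and Wonham \cite{Wonham}. Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR} reduced the deterministic indefinite algebraic equation to a sequence of definite ones. Their method was carried over to stochastic equations in \cite{FA,DI} and to periodic equations of stochastic $H_\infty$ control in \cite{Dragan15}. Existence conditions for the general game equation are due to Dragan, Aberkane and Morozan \cite{DAM}; see \cite{AD} for discrete time. Wang \cite[Theorem 3.11]{Wang} extended the iteration and its convergence theorem to \eqref{eq:ric}. The constant-coefficient case is treated by the same chain of lemmas in \cite{WangARE}, on which \cite{WangRL,WangMF} build.

The proof in \cite{Wang} relies on a substantial amount of Riccati theory. It obtains the iterates from a theorem on maximal solutions \cite[Theorem 4.7]{DFHM}, takes stability and uniqueness theorems from \cite{DMS}, and verifies detectability three times by constructing block output-injection matrices. Its last step starts from a stabilizing solution of \eqref{eq:ric} and uses \cite[Theorems 2 and 3]{DAM} to identify the limit with it.

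We prove the whole theorem (Theorem~\ref{thm:main}) from It\^o's formula and elementary facts about linear equations. The hypotheses are those of \cite{Wang}, read as in Remark~\ref{rem:misprints}: the minimizer's block of $R$ is positive definite; some stabilizing strategy of the minimizer leads to an auxiliary equation with a periodic stabilizing solution $Y$ satisfying a sign condition; and $M-LR^{-1}L^\top$ is positive semidefinite and stochastically detectable. There are two simplifications.
\begin{itemize}
\item \emph{The limit is shown directly to be stabilizing.} Let $X$ be a periodic solution of \eqref{eq:ric} with $0\preceq X\preceq Y$, and let $x$ be its closed-loop state. We feed the maximizer's input into a second copy $y$ of the system, in which the minimizer plays the auxiliary strategy. Differentiating
\[
\ip{X(y-x)}{y-x}+\ip{(Y-X)y}{y}
\]
shows that $y$ and $y-x$ are square integrable, and hence so is $x$ (Proposition~\ref{prop:two}). This replaces both the appeal to \cite{DAM} and the identification of the limit.
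\item \emph{The induction needs one identity and one inequality.} They are \eqref{eq:step} and \eqref{eq:compare}. Detectability is carried along as the statement that trajectories of finite cost are square integrable, so no output injection has to be built for the iterates.
\end{itemize}

Several ingredients are borrowed. The plan of the induction is that of \cite{LFAR,Dragan15,Wang}, and Lemma~\ref{lem:compare} is a version of \cite[Lemma 3.10]{Wang} with a shorter proof. We read each step as the minimizer's best response to a frozen feedback of the maximizer. This is policy iteration in the sense of Hoffman and Karp \cite{HK}; for deterministic discrete-time linear-quadratic games it is studied in \cite{BRM}, where a stabilizing equilibrium is assumed to exist. The use of dissipation inequalities follows Willems \cite{Willems}. Lemmas~\ref{lem:unique}, \ref{lem:limit} and~\ref{lem:linear} and Proposition~\ref{prop:definite} are classical arguments, included to keep the proof complete. The functional displayed above has the ``error plus state'' shape familiar from observer-based control, but we have not seen it used for the present purpose.

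Section~\ref{sec:prelim} describes the game, the algorithm and the auxiliary problems. Section~\ref{sec:main} contains the proof. Section~\ref{sec:example} illustrates its last step with a scalar example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, with the semidefinite order $\preceq$. For a symmetric matrix $U$ we write $U[x]=\ip{Ux}{x}$. We write $(a;b)$ for $a$ stacked on top of $b$.
\item $\Per$ is the space of continuously differentiable $\theta$-periodic functions $[0,\infty)\to\mathbb S^n$. A \emph{gain} is a continuous $\theta$-periodic matrix function.
\item The argument $t$ is usually omitted, and relations between functions hold for every $t$.
\item $L^2$ is the space of progressively measurable processes $f$ with $\E\int|f|^2dt<\infty$. Integrals without limits run from the initial time to $\infty$.
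\end{itemize}

\subsection{The Game and Its Riccati Differential Equation}

Let $(w_1,\dots,w_r)$ be a standard Brownian motion. The state equation and the running cost are
\begin{equation}\label{eq:sde}
dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k,\qquad q(x,u)=M[x]+2\ip{Lu}{x}+R[u].
\end{equation}
Here $u=(u_1;u_2)$, where the maximizer chooses $u_1\in\mathbb R^{m_1}$ and the minimizer chooses $u_2\in\mathbb R^{m_2}$. The corresponding blocks of $B_k$, $R$ and $R(X)$ are $B_{ki}$, $R_{ij}$ and $R_{ij}(X)$. A \emph{trajectory} is a pair $z=(x,u)$ that solves \eqref{eq:sde} from a deterministic state at some time $s\ge0$, with $u$ progressively measurable and square integrable on bounded time intervals. The difference of two trajectories with the same initial time is a trajectory.

We denote the left-hand side of \eqref{eq:ric} by $\rho(X)=\dot X+\G(X)$, and put
\[
F(X)=(F_1(X);F_2(X))=-R(X)^{-1}S(X),\qquad R^\sharp(X)=R_{11}(X)-R_{12}(X)R_{22}(X)^{-1}R_{21}(X).
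\]
We write $X\in\Dom$ if $R_{22}(X)\succ0$ and $R^\sharp(X)\prec0$. In that case $R(X)$ has $m_1$ negative and $m_2$ positive eigenvalues, and the upper left block of $R(X)^{-1}$ is $R^\sharp(X)^{-1}$.

\begin{definition}
A system $(\bar A_k)=(\bar A_0,\dots,\bar A_r)$ is \emph{stable} if there are $\alpha,\beta>0$ such that the solution of $dx=\bar A_0x\,dt+\sum_{k\ge1}\bar A_kx\,dw_k$, $x(s)=\xi$, satisfies $\E|x(t)|^2\le\beta e^{-\alpha(t-s)}|\xi|^2$ for all $t\ge s\ge0$ and all $\xi$. A gain $C$ is \emph{stabilizing} if $(A_k+B_kC)$ is stable. A solution $X\in\Per$ of \eqref{eq:ric}, with $R(X)$ invertible, is \emph{stabilizing} if $F(X)$ is.
\end{definition}

The change of control $u\mapsto u+R^{-1}L^\top x$ replaces $A_k$, $M$, $L$ and $F(X)$ by
\[
A_k-B_kR^{-1}L^\top,\qquad M-LR^{-1}L^\top,\qquad 0,\qquad F(X)-F(0).
\]
It leaves $\G(X)$, $R(X)$ and $A_k+B_kF(X)$ unchanged, and hence also the algorithm below. The hypotheses of \cite{Wang} are formulated after this change. \emph{From now on $A_k$ and $M$ denote the new coefficients, so that $L=0$, $F(0)=0$ and $\rho(0)=M$.}

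\subsection{Algorithm Design}

Set $X_0=0$. Given $X_h$, put $A_{k,h}=A_k+B_kF(X_h)$ and $N_i(Z)=B_{0i}^\top Z+\sum_{k=1}^rB_{ki}^\top ZA_{k,h}$ for $i=1,2$. Let $Z_h\in\Per$ be the stabilizing solution of
\begin{equation}\label{eq:inner}
\dot Z+A_{0,h}^\top Z+ZA_{0,h}+\sum_{k=1}^rA_{k,h}^\top ZA_{k,h}+\rho(X_h)-N_2(Z)^\top R_{22}(X_h+Z)^{-1}N_2(Z)=0,
\end{equation}
and set $X_{h+1}=X_h+Z_h$. Equation \eqref{eq:inner} has the form \eqref{eq:ric}, with $(A_k,B_k,M,L,R)$ replaced by $(A_{k,h},B_{k2},\rho(X_h),0,R_{22}(X_h))$. We shall also use
\begin{equation}\label{eq:TVC}
T_h=-R_{22}(X_{h+1})^{-1}N_2(Z_h),\qquad V_h=N_1(Z_h)+R_{12}(X_{h+1})T_h,\qquad C_h=F(X_h)+(0;T_h).
\end{equation}
Here $T_h$ is the feedback gain of \eqref{eq:inner}, and $A_k+B_kC_h=A_{k,h}+B_{k2}T_h$.

\subsection{Auxiliary Problems}

Let $K$ and $W$ be gains of sizes $m_2\times n$ and $m_2\times m_1$. Substituting $u_2=Kx+Wu_1$ in \eqref{eq:sde} leaves a control problem for the maximizer. Its Riccati equation, the \emph{auxiliary equation}, is \eqref{eq:ric} with $(A_k,B_k,M,L,R)$ replaced by
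\[
\bigl(A_k+B_{k2}K,\ \ B_{k1}+B_{k2}W,\ \ M+K^\top R_{22}K,\ \ K^\top(R_{21}+R_{22}W),\ \ (I;W)^\top R\,(I;W)\bigr).
\]
If the maximizer plays $u_1=Px$, then $u=J(P)x$, where
\[
J(P)=(P;K+WP).
\]
The set $\mathcal A^\Sigma$ consists of the pairs $(K,W)$ such that
\begin{itemize}
\item $J(0)$ is stabilizing, that is, $(A_k+B_{k2}K)$ is stable;
\item the auxiliary equation has a stabilizing solution $Y_{KW}\in\Per$ with $(I;W)^\top R(Y_{KW})(I;W)\prec0$.
\end{itemize}

\begin{remark}\label{rem:misprints}
We have corrected the following misprints of \cite{Wang}. Our \eqref{eq:inner} is equation (22) there, which reduces to its (7) for $h=0$; its display (9) misprints the free term and the control weight. The weight $M-LRL^\top$ in its Theorem 3.11 stands for $M-LR^{-1}L^\top$, as in its (7). The auxiliary state weight, printed as $M+K^\top R_{12}K$, is the one produced by the substitution above; compare \cite{WangARE}. Finally, $R_{21}$ in its (10) should be $R_{12}$, and the matrix $V$ in assertion $c_h$ is the one formed from $Z_h$, as in \eqref{eq:TVC}.
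\end{remark}

\section{The Main Results}\label{sec:main}

\subsection{Structural Properties of SGTRDEs}

For $X\in\Per$ define two quadratic forms in $z=(x,u)$:
\[
D_X(z)=\dot X[x]+2\ip{Xx}{A_0x+B_0u}+\sum_{k=1}^rX[A_kx+B_ku],\qquad Q_X=D_X+q .
\]
Then $Q_X-Q_{X'}=D_{X-X'}$. Along a trajectory, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E\,X(t)[x(t)]-X(s)[x(s)]=\E\int_s^tD_X(z)\,d\tau .
\end{equation}
If $R(X)$ is invertible, completing the square in $u$ gives
\begin{equation}\label{eq:square}
Q_X(x,u)=\rho(X)[x]+R(X)[u-F(X)x].
\end{equation}
These formulas hold for every equation of the form \eqref{eq:ric}, with any $L$ and any signature of $R$. One step of the algorithm has the following effect on $Q$.

\begin{proposition}\label{prop:step}
Let $X_h,Z_h\in\Per$, let $R(X_h)$ and $R_{22}(X_{h+1})$ be invertible, and let $Z_h$ solve \eqref{eq:inner}. Then for all $x$ and $v=(v_1;v_2)$,
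\begin{equation}\label{eq:step}
Q_{X_{h+1}}(x,C_hx+v)=2\ip{V_hx}{v_1}+R(X_{h+1})[v].
\end{equation}
\end{proposition}

\begin{proof}
Write $\hat R=R(X_{h+1})$, $N_i=N_i(Z_h)$ and $u=F(X_h)x+e$, so that $A_kx+B_ku=A_{k,h}x+B_ke$. Expand $Q_{X_{h+1}}=Q_{X_h}+D_{Z_h}$, using \eqref{eq:square} for $Q_{X_h}$. By \eqref{eq:inner}, the terms quadratic in $x$ add up to $\hat R_{22}[T_hx]$. Hence
\[
Q_{X_{h+1}}(x,u)=\hat R_{22}[T_hx]+2\ip{N_1x}{e_1}+2\ip{N_2x}{e_2}+\hat R[e].
\]
Since $N_1=V_h-\hat R_{12}T_h$ and $N_2=-\hat R_{22}T_h$, this equals $2\ip{V_hx}{e_1}+\hat R[e-(0;T_hx)]$. Take $e=v+(0;T_hx)$.
\end{proof}

The next two lemmas will be applied both to \eqref{eq:ric} and to \eqref{eq:inner}.

\begin{lemma}\label{lem:unique}
An equation of the form \eqref{eq:ric} has at most one stabilizing solution in $\Per$.
\end{lemma}

\begin{proof}
Let $X,X'$ be two such solutions, and let $z,z'$ be their closed-loop trajectories from the state $\xi$ at time $s$. By \eqref{eq:square}, the symmetric bilinear form of $Q_X$ vanishes when one argument is $z$, and that of $Q_{X'}$ vanishes when one argument is $z'$. So the bilinear form of $D_{X-X'}$ vanishes at $(z,z')$. Polarizing \eqref{eq:ito} gives $(X-X')(s)[\xi]=\E\ip{(X-X')(t)x(t)}{x'(t)}$, which tends to $0$ as $t\to\infty$.
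\end{proof}

\begin{lemma}\label{lem:limit}
Let $(U_j)$ be a monotone sequence in $\Per$ with $\dot U_{j+1}=\Phi(t,U_j,U_{j+1})$. Suppose that $\Phi$ is $\theta$-periodic in $t$ and continuous on a compact set containing all $(t,U_j(t),U_{j+1}(t))$ with $0\le t\le\theta$. Then $U_j$ converges uniformly to some $U\in\Per$, and $\dot U=\Phi(t,U,U)$.
\end{lemma}

\begin{proof}
The sequence is bounded and monotone, so it has a periodic pointwise limit $U$. Dominated convergence gives $U(t)=U(0)+\int_0^t\Phi(\tau,U,U)\,d\tau$. Thus $U$ is continuous, and then continuously differentiable. The convergence is uniform by Dini's theorem.
\end{proof}

\subsection{A Criterion for Stabilizing Solutions in the Definite-Sign Case}

\begin{definition}
The weight $M$ is \emph{stochastically detectable} if $M=\sum_{k=0}^rE_k^\top E_k$ and $(A_k+\Theta E_k)$ is stable, for some continuous matrix functions $E_0,\dots,E_r$ and $\Theta$.
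\end{definition}

We collect the linear theory that is needed. Parts (i)--(iii) apply to any system of the form \eqref{eq:sde}.

\begin{lemma}\label{lem:linear}
Let $C$ be a gain.
\begin{itemize}
\item[(i)] If every trajectory with $u=Cx$ lies in $L^2$, then $C$ is stabilizing.
\item[(ii)] If $C$ is stabilizing and $\Pi$ is continuous, symmetric and $\theta$-periodic, then exactly one $U\in\Per$ satisfies $D_U(x,Cx)=-\Pi[x]$ for all $x$. If $\Pi\succeq0$, then $U\succeq0$.
\item[(iii)] If $C$ is stabilizing, then every trajectory with $u-Cx\in L^2$ lies in $L^2$.
\item[(iv)] If $R_{22}\succ0$ and $M$ is stochastically detectable, then every trajectory with $u_1=0$ and $\E\int q(z)\,dt<\infty$ lies in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u=Cx$, the second moment $\E\,xx^\top$ solves a linear periodic differential equation on $\mathbb S^n$. Let $\Psi(t,s)$ be its evolution operator.

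(i) The matrices $\xi\xi^\top$ span $\mathbb S^n$, so all solutions of this equation are integrable. Its Floquet multipliers therefore lie in the open unit disc, and $\Psi(t,s)$ decays exponentially in $t-s$.

(ii) By \eqref{eq:ito}, the only candidate is given by $U(s)[\xi]=\E\int_s^\infty\Pi[x]\,dt$, where $u=Cx$ and $x(s)=\xi$. Equivalently, $U(s)=\int_s^\infty\Psi(t,s)^*\Pi(t)\,dt$. This function is periodic, and differentiation in $s$ shows that it is a solution.

(iii) and (iv). Suppose that
\[
dx=(\bar A_0x+f_0)\,dt+\sum_{k=1}^r(\bar A_kx+f_k)\,dw_k,
\]
where $(\bar A_k)$ is bounded, piecewise continuous and stable, and $f=(f_k)\in L^2$. The formula in (ii), with $\Pi=I$ and the system $(\bar A_k)$, defines a bounded, Lipschitz function $H\succeq0$. By It\^o's formula, for some constants $c,c'$ and almost all $t$,
\[
\frac{d}{dt}\E H[x]\le-\E|x|^2+c\,\E\bigl(|x||f|+|f|^2\bigr)\le-\tfrac12\E|x|^2+c'\,\E|f|^2 .
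\]
Integration gives $x\in L^2$. For (iii), take $\bar A_k=A_k+B_kC$ and $f_k=B_k(u-Cx)$.

For (iv), choose a multiple $\ell$ of $\theta$ such that $\E|x(\ell)|^2\le\frac12|x(0)|^2$ for the system $(A_k+\Theta E_k)$. Since $\Theta$ need not be bounded, let $G_k$ be the $\ell$-periodic function that equals $\Theta E_k$ on $[0,\ell)$. Then $(A_k+G_k)$ is bounded and stable, and $|G_kx|^2\le c\,M[x]$. As $q(z)=M[x]+R_{22}[u_2]$, both $u$ and $G_kx$ lie in $L^2$. Take $\bar A_k=A_k+G_k$ and $f_k=B_ku-G_kx$.
\end{proof}

\begin{proposition}\label{prop:definite}
Consider an equation of the form \eqref{eq:ric} with $L=0$, $M\succeq0$ and $R\succ0$. Suppose that a stabilizing gain exists and that every trajectory with $\E\int q(z)\,dt<\infty$ lies in $L^2$. Then the equation has a unique stabilizing solution in $\Per$, and this solution is positive semidefinite.
\end{proposition}

\begin{proof}
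We use the iteration of \cite{Kleinman,Wonham}. First observe that
\begin{equation}\label{eq:test}
\text{a gain $C$ is stabilizing if, for some $U\in\Per$ with $U\succeq0$, $\ Q_U(x,Cx)\le0$ for all $x$.}
\end{equation}
Indeed, \eqref{eq:ito} then gives $\E\int q(z)\,dt\le U(s)[x(s)]$ when $u=Cx$, so Lemma~\ref{lem:linear}(i) applies.

Let $\Gamma_0$ be a stabilizing gain. Given a stabilizing $\Gamma_j$, Lemma~\ref{lem:linear}(ii) provides $U_j\succeq0$ with $Q_{U_j}(x,\Gamma_jx)=0$. Put $\Gamma_{j+1}=F(U_j)$. By \eqref{eq:square}, $\Gamma_{j+1}x$ minimizes $Q_{U_j}(x,\cdot)$. Hence $Q_{U_j}(x,\Gamma_{j+1}x)\le0$, and $\Gamma_{j+1}$ is stabilizing by \eqref{eq:test}. Moreover $D_{U_j-U_{j+1}}(x,\Gamma_{j+1}x)\le0$, so $U_j\succeq U_{j+1}$ by Lemma~\ref{lem:linear}(ii). By Lemma~\ref{lem:limit}, the $U_j$ decrease to some $U\in\Per$ with $U\succeq0$ and $Q_U(x,F(U)x)=0$. Thus $\rho(U)=0$, and $U$ is stabilizing by \eqref{eq:test}. Uniqueness is Lemma~\ref{lem:unique}.
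\end{proof}

\subsection{Convergence Analysis of the Iterative Sequence}

Throughout this subsection we assume:
\begin{itemize}
\item[(H1)] $R_{22}\succ0$.
\item[(H2)] $\mathcal A^\Sigma$ is not empty.
\item[(H3)] $M$ is stochastically detectable; in particular $M\succeq0$.
\end{itemize}
Fix any $(K,W)\in\mathcal A^\Sigma$. Let $Y=Y_{KW}$, let $P_Y$ be its feedback gain in the auxiliary problem, and put $C_Y=J(P_Y)$. The gain $C_Y$ is stabilizing. If $u_2=Kx+Wu_1$, then $u-C_Yx=(I;W)(u_1-P_Yx)$. So \eqref{eq:square} for the auxiliary equation, the sign condition on $Y$ and periodicity give a $\delta>0$ such that
\begin{equation}\label{eq:Y}
Q_Y(x,u)=R(Y)[u-C_Yx]\le-\delta\,|u-C_Yx|^2\qquad\text{whenever }u_2=Kx+Wu_1 .
\end{equation}
We also note that, at each time $t$,
\begin{equation}\label{eq:dom}
0\preceq X\preceq Y\quad\Longrightarrow\quad X\in\Dom ,
\end{equation}
because $R_{22}(X)\succeq R_{22}\succ0$ and $R^\sharp(X)[u_1]=\min_{u_2}R(X)[u]\le R(Y)[(u_1;Wu_1)]<0$ for $u_1\ne0$.

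\begin{lemma}\label{lem:compare}
Let $X\in\Per$, and let $P$ be a gain such that $Q_X(x,u)\ge0$ whenever $u_1=Px$. Then $J(P)$ is stabilizing if and only if $X\preceq Y$.
\end{lemma}

\begin{proof}
For $u=J(P)x$, the hypothesis and \eqref{eq:Y} give
\begin{equation}\label{eq:compare}
D_{Y-X}(x,u)=Q_Y(x,u)-Q_X(x,u)\le-\delta\,|u-C_Yx|^2 .
\end{equation}
If $J(P)$ is stabilizing, then $Y-X\succeq0$ by Lemma~\ref{lem:linear}(ii). If $Y-X\succeq0$, then \eqref{eq:ito} and \eqref{eq:compare} show that $u-C_Yx\in L^2$ along every trajectory with $u=J(P)x$. So $J(P)$ is stabilizing by Lemma~\ref{lem:linear}(iii) and (i).
\end{proof}

The next proposition is the main step. It does not involve the algorithm.

\begin{proposition}\label{prop:two}
Under (H1)--(H3), every solution $X\in\Per$ of \eqref{eq:ric} with $0\preceq X\preceq Y$ is stabilizing.
\end{proposition}

\begin{proof}
Let $z=(x,u)$ be a trajectory with $u=F(X)x$ and $x(s)=\xi$. Define a second trajectory $z'=(y,u')$ by
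\[
y(s)=\xi,\qquad u_1'=u_1,\qquad u_2'=Ky+Wu_1 .
\]
The maximizer's input in the trajectory $z'-z$ is zero, so $q(z'-z)=M[y-x]+R_{22}[u_2'-u_2]\ge0$. Since $\rho(X)=0$ and $u=F(X)x$, formula \eqref{eq:square} gives
\[
Q_X(z'-z)=R(X)[u'-F(X)y]=Q_X(z').
\]
Consequently, by \eqref{eq:Y},
\begin{align*}
D_X(z'-z)+D_{Y-X}(z')&=Q_X(z'-z)-q(z'-z)+Q_Y(z')-Q_X(z')\\
&\le-q(z'-z)-\delta\,|u'-C_Yy|^2 .
\end{align*}
Apply \eqref{eq:ito} to $X$ along $z'-z$ and to $Y-X$ along $z'$, and add. As $X\succeq0$ and $Y-X\succeq0$, we obtain
\[
\E\int_s^\infty\bigl(q(z'-z)+\delta\,|u'-C_Yy|^2\bigr)\,dt\le(Y-X)(s)[\xi].
\]
Hence $z'-z\in L^2$ by Lemma~\ref{lem:linear}(iv), and $z'\in L^2$ by Lemma~\ref{lem:linear}(iii). Therefore $z\in L^2$, and $F(X)$ is stabilizing by Lemma~\ref{lem:linear}(i).
\end{proof}

\begin{theorem}[{\cite[Theorem 3.11]{Wang}}]\label{thm:main}
Assume that $R_{22}\succ0$, that $\mathcal A^\Sigma$ is not empty, and that the reduced weight $M$ is stochastically detectable.
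\begin{enumerate}
\item The sequences $(X_h)$ and $(Z_h)$ are well defined: for each $h\ge0$, equation \eqref{eq:inner} has a unique $\theta$-periodic stabilizing solution $Z_h$, and $Z_h\succeq0$. Moreover, for every $(K,W)\in\mathcal A^\Sigma$:
\begin{itemize}
\item[$a_h$.] The system $(A_{k,h}+B_{k2}T_h)$ is stable, that is, $C_h$ is stabilizing.
\item[$b_h$.] $X_{h+1}=X_h+Z_h\preceq Y_{KW}$.
\item[$c_h$.] $X_h,X_{h+1}\in\Dom$ and $\dot X_{h+1}+\G(X_{h+1})=-V_h^\top R^\sharp(X_{h+1})^{-1}V_h$.
\item[$d_h$.] The gain $J(F_1(X_{h+1}))$ is stabilizing.
\end{itemize}
\item Equation \eqref{eq:ric} has a unique $\theta$-periodic stabilizing solution $\tilde X$. It lies in $\Dom$, and $X_h$ increases to $\tilde X$ uniformly on $[0,\infty)$. In particular $Z_h\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm does not depend on $(K,W)$, so it suffices to treat the pair fixed above. Write $P_h=F_1(X_h)$. We prove the following two statements by induction, and obtain part 1 along the way.
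\begin{itemize}
\item[$(\alpha_h)$] $X_h\in\Per$, $\ 0\preceq X_h\preceq Y$ and $\rho(X_h)\succeq0$.
\item[$(\beta_h)$] Every trajectory with $u_1=P_hx$ and $\E\int Q_{X_h}(z)\,dt<\infty$ lies in $L^2$.
\end{itemize}

\emph{i. The initial step.} We have $P_0=0$, $Q_0=q$ and $\rho(0)=M\succeq0$. Since $q\ge0$ when $u_1=0$, and $J(0)$ is stabilizing, Lemma~\ref{lem:compare} gives $Y\succeq0$. This proves $(\alpha_0)$. Statement $(\beta_0)$ is Lemma~\ref{lem:linear}(iv).

\emph{ii. The inductive step.} Assume $(\alpha_h)$ and $(\beta_h)$. Then $X_h\in\Dom$ by \eqref{eq:dom}. The controls with $u_1=P_hx$ are those of the form $u=F(X_h)x+(0;v_2)$. For them, by \eqref{eq:square},
\begin{equation}\label{eq:frozen}
A_kx+B_ku=A_{k,h}x+B_{k2}v_2,\qquad Q_{X_h}(x,u)=\rho(X_h)[x]+R_{22}(X_h)[v_2]\ge0 .
\end{equation}
These are exactly the dynamics and the running cost that belong to \eqref{eq:inner}. By Lemma~\ref{lem:compare} the gain $J(P_h)$ is stabilizing, so the feedback $v_2=(K+WP_h-F_2(X_h))x$ stabilizes these dynamics. In view of $(\beta_h)$, Proposition~\ref{prop:definite} yields the unique stabilizing solution $Z_h\in\Per$ of \eqref{eq:inner}, and $Z_h\succeq0$. This proves $a_h$.

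Since $X_{h+1}\succeq0$, identity \eqref{eq:step} with $v_1=0$ shows that $Q_{X_{h+1}}(x,u)\ge0$ whenever $u_1=P_hx$. As $J(P_h)$ is stabilizing, Lemma~\ref{lem:compare} gives $b_h$. Hence $X_{h+1}\in\Dom$ by \eqref{eq:dom}.

The function $Q_{X_{h+1}}(x,\cdot)$ now has exactly one stationary point. Computing this point and the value there, once from \eqref{eq:square} and once from \eqref{eq:step}, we find
\begin{equation}\label{eq:stationary}
F(X_{h+1})=C_h-R(X_{h+1})^{-1}(V_h;0),\qquad\rho(X_{h+1})=-V_h^\top R^\sharp(X_{h+1})^{-1}V_h\succeq0 .
\end{equation}
This proves $c_h$ and $(\alpha_{h+1})$. So \eqref{eq:frozen} holds with $h+1$ in place of $h$, and Lemma~\ref{lem:compare} gives $d_h$.

To prove $(\beta_{h+1})$, take a trajectory with $u=F(X_{h+1})x+(0;v_2)$ and $\E\int Q_{X_{h+1}}(z)\,dt<\infty$. By \eqref{eq:frozen} for $h+1$ and the second formula in \eqref{eq:stationary}, both $V_hx$ and $v_2$ lie in $L^2$. By the first formula, $u-C_hx\in L^2$. Hence $z\in L^2$ by $a_h$ and Lemma~\ref{lem:linear}(iii).

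\emph{iii. The limit.} The sequence $X_h$ increases and lies between $0$ and $Y$. By \eqref{eq:dom}, assertion $c_h$ expresses $\dot X_{h+1}$ as a function of $(t,X_h,X_{h+1})$ that is continuous on the compact set
\[
\{(t,X,X'):\ 0\le t\le\theta,\ \ 0\preceq X\preceq X'\preceq Y(t)\}.
\]
The factor $V$ in this function vanishes when $X'=X$. By Lemma~\ref{lem:limit}, $X_h$ converges uniformly to some $\tilde X\in\Per$ with $\rho(\tilde X)=0$ and $0\preceq\tilde X\preceq Y$. This solution lies in $\Dom$ by \eqref{eq:dom}, is stabilizing by Proposition~\ref{prop:two}, and is the only periodic stabilizing solution by Lemma~\ref{lem:unique}.
\end{proof}

\section{A Worked Example}\label{sec:example}

Stability of all the iterates does not by itself imply stability of the limit. To see this, take $n=m_1=m_2=1$, no noise, and
\[
\dot x=-x+\sqrt2\,u_1+u_2,\qquad q=\mu x^2-u_1^2+u_2^2,\qquad0<\mu\le1 .
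\]
Conditions (H1) and (H3) hold. We have $\G(X)=X^2-2X+\mu$, and the closed-loop coefficient of $F(X)$ is $X-1$. In terms of $e_h=1-X_h$, the algorithm reads
\[
e_0=1,\qquad e_{h+1}=2e_h-\sqrt{2e_h^2+\mu-1}.
\]
For $(K,W)=(-1,0)$, the constant solutions of the auxiliary equation satisfy $2(Y-1)^2=1-\mu$ and have closed-loop coefficient $2(Y-1)$.

If $\mu<1$, then $Y=1-\sqrt{(1-\mu)/2}$ is stabilizing, so (H2) holds. Of the two roots $1\pm\sqrt{1-\mu}$ of $\G$, only the smaller lies in $[0,Y]$. It is the stabilizing one, in agreement with Proposition~\ref{prop:two}.

If $\mu=1$, then $Y=1$ is not stabilizing. Here $e_h=(2-\sqrt2)^h$, and $a_h$--$d_h$ still hold for this $K$, $W$ and $Y$: the closed-loop coefficients in $a_h$ and $d_h$ are $-\sqrt2\,e_h$ and $-2e_{h+1}$. The limit $X=1$, however, has closed-loop coefficient $0$. The stabilizing property of $Y$ must therefore be used again after the induction, which is what Proposition~\ref{prop:two} does.

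\begin{thebibliography}{99}

\bibitem{AD} S.~Aberkane and V.~Dragan. On the existence of the stabilizing solution of generalized Riccati equations arising in zero sum stochastic difference games: the time-varying case. arXiv:2006.01486, 2020.

\bibitem{BRM} J.~Bu, L.~J.~Ratliff and M.~Mesbahi. Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672, 2019.

\bibitem{Dragan15} V.~Dragan. Stabilizing solution of periodic game-theoretic Riccati differential equation of stochastic control. \emph{IMA J. Math. Control Inform.} 32 (2015), 839--865.

\bibitem{DAM} V.~Dragan, S.~Aberkane and T.~Morozan. On the bounded and stabilizing solution of a generalized Riccati differential equation arising in connection with a zero-sum linear quadratic stochastic differential game. \emph{Optimal Control Appl. Methods} 41 (2020), 640--667.

\bibitem{DFHM} V.~Dragan, G.~Freiling, A.~Hochhaus and T.~Morozan. A class of nonlinear differential equations on the space of symmetric matrices. \emph{Electron. J. Differential Equations} 2004, No.~96, 1--48.

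\bibitem{DI} V.~Dragan and I.~G.~Ivanov. Computation of the stabilizing solution of game theoretic Riccati equation arising in stochastic $H_\infty$ control problems. \emph{Numer. Algorithms} 57 (2011), 357--375.

\bibitem{DMS} V.~Dragan, T.~Morozan and A.-M.~Stoica. \emph{Mathematical Methods in Robust Control of Linear Stochastic Systems}. 2nd ed., Springer, 2013.

\bibitem{FA} Y.~Feng and B.~D.~O.~Anderson. An iterative algorithm to solve state-perturbed stochastic algebraic Riccati equations in LQ zero-sum games. \emph{Systems Control Lett.} 59 (2010), 50--56.

\bibitem{HK} A.~J.~Hoffman and R.~M.~Karp. On nonterminating stochastic games. \emph{Management Sci.} 12 (1966), 359--370.

\bibitem{Kleinman} D.~Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Trans. Automat. Control} 13 (1968), 114--115.

\bibitem{LFAR} A.~Lanzon, Y.~Feng, B.~D.~O.~Anderson and M.~Rotkowitz. Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method. \emph{IEEE Trans. Automat. Control} 53 (2008), 2280--2291.

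\bibitem{SY} J.~Sun and J.~Yong. \emph{Stochastic Linear-Quadratic Optimal Control Theory: Differential Games and Mean-Field Problems}. Springer, 2020.

\bibitem{Wang} Y.~Wang. A new algorithm for computing the stabilizing solution of general periodic time-varying stochastic game-theoretic Riccati differential equations. arXiv:2511.03390, 2025.

\bibitem{WangARE} Y.~Wang. A nested iterative algorithm for zero-sum linear-quadratic stochastic differential games in an infinite horizon. arXiv:2511.01538, 2025.

\bibitem{WangRL} Y.~Wang. Reinforcement learning method for zero-sum linear-quadratic stochastic differential games in infinite horizons. arXiv:2602.08075, 2026.

\bibitem{WangMF} Y.~Wang. An iterative computational framework for infinite-horizon mean-field linear-quadratic zero-sum stochastic differential games. arXiv:2606.08145, 2026.

\bibitem{Willems} J.~C.~Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control} 16 (1971), 621--634.

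\bibitem{Wonham} W.~M.~Wonham. On a matrix Riccati equation of stochastic control. \emph{SIAM J. Control} 6 (1968), 681--697.

\end{thebibliography}

\end{document}
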